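# SHARP MINIMAX BOUNDS FOR UNIVERSAL DECENTRALIZED ESTIMATION IN BOUNDED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose $K$ sensors observe a parameter $\theta\in[-U,U]$ in i.i.d. zero mean noise of unknown distribution on $[-U,U]$, and each sends one message to a fusion center, without feedback. The 1-bit scheme presented by Luo and Xiao has mean squared error (MSE) at most $4U^2/K$. We reduce the factor $4$ to $1+o(1)$, which is optimal even with unlimited bandwidth, and we analyze the next term. With three or more symbols per message, the minimax MSE is $(U^2/K)(1-3\pi^{2/3}K^{-1/3}+O(K^{-3/8}))$, as it is without quantization. With one bit the correction has the same sign and order. For large $K$ its coefficient lies between $4.05$ and $6.25$, strictly below $3\pi^{2/3}\approx6.435$. Using shared random seeds, we extend the sharp leading constant to bounded noises that are only uncorrelated, and to linear vector models with independent bounded noises and sufficiently small leverages.

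## 1. INTRODUCTION

A battery powered sensor can afford to transmit very little about each measurement, and its designer seldom knows the noise distribution it will meet. A decentralized estimation scheme (DES) is called *universal* if neither the sensors nor the fusion center (FC) use that distribution. This paper asks how much worst case accuracy such a scheme must lose because its messages are short.

For a parameter and noises in $[-U,U]$, Luo and Xiao [10, Theorem 2.1], following Luo [9], present a 1-bit universal DES with MSE at most $4U^2/K$. Xiao, Luo and Giannakis [16] obtained a Cramér–Rao type lower bound of $U^2/(4K)$. Spreading thresholds across sensors, an idea found in [13, 14], brings the upper constant to $2+o(1)$; this is the case $h=2$ of the scheme in Section 2.1. More recently, Miao [12] and Lau and Scarlett [8] attained the optimal rates without feedback under moment assumptions, up to constant factors. Exact constants are known for other problems, including estimation with feedback in certain known noise densities [7] and unbiased compression of one sample [6].

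We determine the exact constant for the problem of [10], and go one order further. Let $R_q(K)$ be the minimax MSE with $q$-valued messages under i.i.d. zero mean noise in $[-U,U]$, where $q=\infty$ means no quantization. Theorems 2.2 and 2.3 give

$$R_q(K)=\frac{U^2}{K}\Big(1-3\pi^{2/3}K^{-1/3}+O(K^{-3/8})\Big),\qquad 3\le q\le\infty, \tag{1}$$

and, for all sufficiently large $K$,

$$\frac{U^2}{K}\big(1-6.25K^{-1/3}\big)\le R_2(K)\le\frac{U^2}{K}\big(1-4.05K^{-1/3}\big). \tag{2}$$

Thus one bit matches unlimited bandwidth to first order, and three symbols are necessary and sufficient to match it to second order. In a large network, a 1-bit DES even has a smaller worst case MSE than the unquantized sample mean. We do not determine the exact coefficient in (2). Our estimators may be biased, and our lower bounds cover biased estimators.

Several tools are borrowed. Periodic binary quantizers appear in Boufounos [2], and modulo decoding against side information in [11]. Interpreting stored bits with a center decoded afterwards is the principle of [8, 12]. The tangent shrinkage rule and the squared cosine prior come from the theory of the bounded normal mean; see Bickel [1]. The new steps are to let the same bits locate and estimate $\theta$ with almost no slack in the period, to trade the spread of the noise against shrinkage, and to separate two symbols from three.

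## 2. DES IN A HOMOGENEOUS ENVIRONMENT

The observations are

$$x_k=\theta+n_k,\qquad |\theta|\le U,\quad |n_k|\le U,\quad \mathrm E\,n_k=0,\qquad k=1,\dots,K.$$

In this section the noises are i.i.d. A $q$-ary DES consists of $q$-valued message functions $m_k(x_k)$ and a fusion function producing $\hat\theta$. These may depend on $K$, on $U$, and on a shared random seed independent of the noises. We define $R_q(K)$ as the infimum over such schemes of $\sup \mathrm E(\hat\theta-\theta)^2$, with the supremum over $\theta$ and the noise law. The schemes of this section use no seed, while the lower bounds allow one.

We rescale to $U=1$ in all schemes and proofs. Constants in $O(\cdot)$ are absolute, and $z_+=\max(z,0)$.

### 2.1. A 1-bit DES with Leading Constant One

For $h\ge1$ and a phase $\varphi$, define the cell index, its parity, and the cell midpoint:

$$\ell_\varphi(x)=\Big\lfloor\frac{x-\varphi}{2h}\Big\rfloor,\qquad \chi_\varphi(x)=(-1)^{\ell_\varphi(x)},\qquad Q_\varphi(x)=\varphi+2h\,\ell_\varphi(x)+h.$$

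The points of $\varphi+2h\mathbb Z$ are the *thresholds* of $\varphi$. A *comb* of size $T$ is the set of phases $2hj/T$, $0\le j<T$. Its thresholds form the grid $(2h/T)\mathbb Z$. Let $\Lambda$ be the odd $4h$-periodic function with $\Lambda(z)=z$ on $[-h,h]$ and $\Lambda(z)=2h-z$ on $[h,3h]$.

**Lemma 2.1**

*(a) If $|x-t|\le h$, then $t$ and $\chi_\varphi(x)$ determine $Q_\varphi(x)$. Likewise, $t$ and $(\ell_\varphi(x)+\ell_{\varphi'}(x))\bmod 3$ determine both $Q_\varphi(x)$ and $Q_{\varphi'}(x)$.*

*(b) Over a comb of size $T$, $\big|\sum_\varphi Q_\varphi(x)-Tx\big|\le h$.*

*(c) For $\varphi$ uniform on $[0,2h)$, $\mathrm E[\chi_\varphi(x)\chi_\varphi(t+h)]=\Lambda(x-t)/h$. Over a comb of size $T$, the sum of these products is within $2$ of $T\Lambda(x-t)/h$.*

**Proof.** (a) On $[t-h,t+h]$ each index is nondecreasing and takes two consecutive values. The sum of two indices takes at most three consecutive values, and by monotonicity it determines both summands.

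(b) Hermite's identity $\sum_{j=0}^{T-1}\lfloor z+j/T\rfloor=\lfloor Tz\rfloor$ gives $\sum_\varphi Q_\varphi(x)=2h\lfloor Tx/(2h)\rfloor+h$.

(c) By periodicity, assume $w=|x-t-h|\le2h$. The product is $-1$ exactly when a threshold separates $x$ from $t+h$. This has probability $w/(2h)$, and in a comb the number of such phases is within $1$ of $Tw/(2h)$. Finally, $1-w/h=\Lambda(x-t)/h$. □

Set

$$\alpha_T=\sqrt{\frac{6\ln T}{T}}+\frac2T,\qquad h_T=\frac1{1-\min(\alpha_T,1/2)}\in(1,2].$$

Suppose $T$ sensors use a comb of phases $\varphi_k$ with $h=h_T$ and send $\chi_{\varphi_k}(x_k)$. The FC can then compute

$$S(t)=\sum_k\chi_{\varphi_k}(x_k)\chi_{\varphi_k}(t+h),\qquad \hat t=\sup\big(\{-1\}\cup\{t\in[-1,1]:S(t)>0\}\big). \tag{3}$$

When $h_T=2$, it takes $\hat t=0$ instead.

**Lemma 2.2** *$\mathrm P(|\hat t-\theta|>h-1)\le2/T^2$.*

**Proof.** The case $h=2$ is trivial. Otherwise put $\eta=h-1$, so that $\eta/h=\alpha_T$. Take $t\in[-1,\theta-\eta]$ and let $z=\theta-t\in[\eta,2]$. Since $\Lambda$ is concave on $[z-1,z+1]\subset[-h,3h]$, it lies above its chord there. The noise has mean zero, so

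$$\mathrm E\Lambda(z+n_k)\ge\frac{\Lambda(z-1)+\Lambda(z+1)}2=\frac{(z-1)+(2h-z-1)}2=\eta .$$

Lemma 2.1(c) gives $\mathrm ES(t)\ge T\alpha_T-2=\sqrt{6T\ln T}$. By Hoeffding's inequality, $\mathrm P(S(t)\le0)\le T^{-3}$. Since $\Lambda$ is odd, also $\mathrm P(S(t)\ge0)\le T^{-3}$ for $t\in[\theta+\eta,1]$.

The step function $S$ has at most $T$ possible jumps in $[-1,1]$, all at nonrandom points. A union bound over at most $T+2\le2T$ pieces shows that, with probability at least $1-2/T^2$, $S$ is positive throughout the first interval and negative throughout the second. Then $|\hat t-\theta|\le\eta$. □

Our first DES is as follows.

- All $K$ sensors form one comb with $h=h_K$, and sensor $k$ sends $\chi_{\varphi_k}(x_k)$.
- The FC computes $\hat t$ and decodes $y_k=Q_{\varphi_k}(x_k)$ by Lemma 2.1(a), as if $|x_k-\hat t|\le h$.
- It outputs the average of the decoded values, clipped to $[-1,1]$.

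**Theorem 2.1** *For every $K$, under i.i.d. noise, this 1-bit DES satisfies*

$$\mathrm E(\hat\theta-\theta)^2\le\frac{U^2}{K}\Big(h_K+\frac{16}K\Big),$$

*where $h_K\le2$ and $h_K=1+O(\sqrt{\ln K/K})$ as $K\to\infty$.*

**Proof.** If $|\hat t-\theta|\le h-1$, every $y_k$ is decoded correctly, and clipping cannot increase the error. Otherwise the squared error is at most $4$. With $\bar y$ the average of the true $y_k$, it follows that

$$\mathrm E(\hat\theta-\theta)^2\le \mathrm E(\bar y-\theta)^2+8/K^2. \tag{4}$$

By Lemma 2.1(b), the bias of $\bar y$ is at most $h/K$ in magnitude. A variable $y_k$ is constant unless $\varphi_k$ has a threshold in $(\theta-1,\theta+1]$, which holds for at most $K/h+1$ sensors. Each such $y_k$ takes at most two values, $2h$ apart, so its variance is at most $h^2$. Hence $\mathrm E(\bar y-\theta)^2\le h/K+2h^2/K^2$. □

This bound is below $4U^2/K$ for every $K>8$. Note that (4) needs no independence between $\hat t$ and the $y_k$, so no sensor is spent only on locating $\theta$.

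### 2.2. Second Order Gains with Two and Three Symbols

The variance is close to its worst case value only when the observations spread over almost the full width $2$. But a spread of $2-2\delta$ confines $\theta$ to an interval of length $2\delta$, and shrinking toward the center of that interval lowers the MSE. The balance is governed by

$$A_\lambda=\min_{z>0}\Big(\lambda z+\frac{\pi^2}{z^2}\Big)=3\Big(\frac{\lambda\pi}2\Big)^{2/3},$$

where the minimum is at $z=(2\pi^2/\lambda)^{1/3}$. Numerically, $A_1\approx4.054$, $A_2=3\pi^{2/3}\approx6.435$ and $A_3\approx8.432$.

Let $q\in\{2,3\}$ and let $K$ be large. Put $K_0=\lceil\sqrt K\rceil$ and $N=K-K_0$. Take $M=0$ if $q=2$, and $M=\lfloor(N-K^{4/5})^{1/2}\rfloor$ if $q=3$. Put $K_1=N-M^2$. All sensors use $h=h_{K_1}=1+O(K^{-3/8})$.

- $K_0$ *pilot* sensors form one comb, and $K_1$ other sensors form a second comb. Each sends its parity bit.
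- The remaining sensors form an $M\times M$ array. The sensor in row $i$ and column $j$, $0\le i,j<M$, has phases $\varphi=2h(iM+j)/M^2$ and $\varphi'=2hj/M$. It sends $(\ell_\varphi(x_k)+\ell_{\varphi'}(x_k))\bmod3$.
- The FC computes $\hat t$ from the comb of size $K_1$. It decodes $y_k=Q_{\varphi_k}(x_k)$ for all sensors, and $y'_k=Q_{\varphi'_k}(x_k)$ for the array.
- From the pilots alone it computes
$$a=\min_k(y_k+h),\quad b=\max_k(y_k-h),\quad c=\frac{a+b}2,\quad\delta=1-\frac{b-a}2,\quad\delta_*=\min(\delta,7K^{-1/3}).$$
- A non-pilot sensor is *idle* if $\varphi_k$ has no threshold in $[a,b]$, which is empty when $a>b$. The FC selects the first $r=(\lfloor\delta_*M\rfloor-2)_+$ rows consisting of idle sensors, and forms
$$Z=\frac1{N+rM}\Big(\sum_{\text{non-pilot}}y_k+\sum_{\text{selected}}y'_k\Big).$$
- Let $\gamma=K^{-3/8}$ and $D=\delta+\gamma$. Define
$$\psi(z)=-\frac\pi D\tan\frac{\pi(z-c)}{2D}\qquad\text{for }|z-c|\le\delta,$$
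and continue $\psi$ along its tangent lines outside this interval. The output is $Z+\psi(Z)/K$, clipped to $[-1,1]$. If a decoding error leaves any step undefined, the output is $0$.

**Theorem 2.2** *For $q\in\{2,3\}$ and i.i.d. noise, this DES satisfies, uniformly in $\theta$ and the noise law,*

$$\mathrm E(\hat\theta-\theta)^2\le\frac{U^2}K\Big(1-A_{q-1}K^{-1/3}+O(K^{-3/8})\Big).$$

**Proof.** As in (4), decoding errors add at most $8/K_1^2=O(K^{-8/5})$ to the MSE. We therefore analyze the unclipped estimator computed from the true $y_k,y'_k$. For these values $b\le\theta+1$ and $a>\theta-1$, so $\delta>0$ and

$$\theta\in[b-1,a+1]=[c-\delta,c+\delta]. \tag{5}$$

Also $(b-a)_+/(2h)\le1-\delta_*$. The thresholds of the phases $\varphi$ in row $i$ lie in $[2hi/M,2h(i+1)/M)+2h\mathbb Z$. At most $M(1-\delta_*)+2$ of these sets meet $[a,b]$, so the $r$ idle rows exist.

*Step 1: the pilots nearly find the spread.* Let $x$ be a fresh observation, and put

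$$H(t)=\mathrm E(x-t)_+,\qquad \tilde H(t)=\mathrm E(t-x)_+,\qquad \xi=H(b)+\tilde H(a).$$

The random variable $\xi$ depends only on the pilots and is $O(1)$. Let $\Delta=2h/K_0$ be the spacing of the pilot thresholds.

For $t\ge\theta-1$, the pilot thresholds $\tau\in(t,\theta+1]$ belong to distinct sensors. The event $b\le t$ requires each of these sensors to observe a value below its $\tau$. Hence

$$\mathrm P(b\le t)\le\exp\Big(-\sum_{\tau>t}\mathrm P(x\ge\tau)\Big)\le e^{1-H(t)/\Delta},$$

because the sum is the expected number of grid points in $(t,x]$.

For $b'=\max(b,\theta-1)$ the same bound holds for every $t$. Since $H$ is continuous and nonincreasing, $\mathrm P(H(b')\ge u)\le e^{1-u/\Delta}$ for $u>0$, and so $\mathrm EH(b')\le2\Delta$. Moreover, $b\ge\theta-1-\Delta$ always, and $H$ is 1-Lipschitz, so $\mathrm EH(b)\le3\Delta$. The mirror argument applies to $a$. Therefore

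$$\mathrm E\xi\le6\Delta=O(K^{-1/2}). \tag{6}$$

From now on we condition on the pilots, which are independent of the other sensors.

*Step 2: moments of $W=Z-\theta$.* The numerator of $Z$ is a sum over at most $r+2$ combs, and $r=O(K^{1/6})$. Lemma 2.1(b) gives $\mathrm EW=O(K^{-5/6})$. Since $Z$ is a sum of $N$ independent terms of size $O(1/K)$, we also have $\mathrm EW^4=O(K^{-2})$.

Each $y_k$ and each $y'_k$ takes at most two values, $2h$ apart. Let $p_k$ be the probability of the less likely value of $y_k$, with $p_k=0$ if $y_k$ is constant. If an idle sensor has $p_k>0$, then its threshold $\tau\in(\theta-1,\theta+1]$ satisfies $\tau>b$ or $\tau<a$. Accordingly, $p_k\le\mathrm P(x\ge\tau)$ or $p_k\le\mathrm P(x<\tau)$. The non-pilot phases $\varphi_k$ form at most two combs. Counting their grid points in $(b,x]$ and $(x,a)$ gives

$$\sum_{\text{idle}}p_k\le N\xi+4.$$

For $q=2$, at most $N(1-\delta_*)+1$ sensors are not idle, and an idle sensor has $\mathrm{Var}\,y_k\le4h^2p_k$. Thus

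$$\mathrm{Var}\,Z\le\frac{h^2}{N^2}\big(N(1-\delta_*)+1+4(N\xi+4)\big).$$

For $q=3$, centering $y_k$ at its more likely value shows that $|\mathrm{Cov}(y_k,y'_k)|\le4h^2p_k$. A selected sensor therefore has $\mathrm{Var}(y_k+y'_k)\le h^2+12h^2p_k$, and

$$\mathrm{Var}\,Z\le\frac{h^2\big(N+12(N\xi+4)\big)}{(N+rM)^2}.$$

Here $rM/N=\delta_*+O(K^{-1/2})$, because $\delta_*K_1/N=O(K^{-8/15})$. With $\lambda=q-1$, both cases give

$$K\,\mathrm EW^2\le1-\lambda\delta_*+O(K^{-3/8}+\xi). \tag{7}$$

*Step 3: shrinkage.* On $[c-\delta,c+\delta]$,

$$|\psi|\le\frac\pi D\cot\frac{\pi\gamma}{2D}\le\frac2\gamma,\qquad 2\psi'+\psi^2=-\frac{\pi^2}{D^2}. \tag{8}$$

Hence $\psi'=O(\gamma^{-2})$ and $\psi''=-\psi\psi'=O(\gamma^{-3})$ there. In particular, $\psi'$ is $O(\gamma^{-3})$-Lipschitz on all of $\mathbb R$. By (5), these bounds apply at $\theta$. Put $\kappa=\psi'(\theta)/K=O(K^{-1/4})$. Taylor's formula gives

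$$\hat\theta-\theta=(1+\kappa)W+\psi(\theta)/K+e,\qquad |e|=O(\gamma^{-3}W^2/K).$$

The first two terms have $L^2$ norm $O(K^{-1/2})$, and $e$ has $L^2$ norm $O(K^{-7/8})$. So $e$ changes $K\,\mathrm E(\hat\theta-\theta)^2$ by $O(K^{-3/8})$. The cross term of the first two terms contributes $2(1+\kappa)\psi(\theta)\mathrm EW=O(K^{-11/24})$. Using (7) and then (8),

$$\begin{aligned}K\,\mathrm E(\hat\theta-\theta)^2&\le1-\lambda\delta_*+\frac{2\psi'(\theta)+\psi(\theta)^2}K+O(K^{-3/8}+\xi)\\&=1-\Big(\lambda\delta_*+\frac{\pi^2}{KD^2}\Big)+O(K^{-3/8}+\xi).\end{aligned}$$

If $\delta_*=\delta=D-\gamma$, the bracket is at least $A_\lambda K^{-1/3}-\lambda\gamma$. Otherwise it is at least $7K^{-1/3}>A_\lambda K^{-1/3}$. Averaging over the pilots and using (6) completes the proof. □

### 2.3. Lower Bounds

We use the van Trees inequality [4]. Consider a regular scalar model on a compact interval, with Fisher information at most $I$. Let the prior density $w$ be absolutely continuous and vanish at the endpoints. Then every estimator has Bayes MSE at least $(I+\int w'^2/w)^{-1}$. For $w(\theta)=\delta^{-1}\cos^2(\pi(\theta-c)/(2\delta))$ on $[c-\delta,c+\delta]$, the integral equals $\pi^2/\delta^2$.

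**Theorem 2.3** *For every $K$ and every $2\le q\le\infty$,*

$$R_q(K)\ge\frac{U^2}K\big(1-A_2K^{-1/3}\big).$$

*For binary messages,*

$$R_2(K)\ge\frac{U^2}K\Big(1-\frac{A_1+A_3}2K^{-1/3}-O(K^{-2/3})\Big),\qquad\frac{A_1+A_3}2\approx6.243<A_2.$$

**Proof.** Fix a DES with worst case MSE $R$, including any private randomness in its seed. Define the pseudometric

$$d(u,v)=\frac1K\sum_k\mathrm P\big(m_k(u)\ne m_k(v)\big).$$

Let $u\le0\le v$ and $v-u=2-2\delta$, with $0<\delta<1/2$. For $\theta\in[v-1,u+1]\subset[-1,1]$, the law on $\{u,v\}$ with mean $\theta$ is an admissible law for $x_k$. One observation has Fisher information $1/((\theta-u)(v-\theta))\le1/(1-2\delta)$. Given the seed, a message reveals $x_k$ if $m_k(u)\ne m_k(v)$, and is constant otherwise. Apply the van Trees inequality for each seed, and then Jensen's inequality, to obtain

$$\frac1{KR}\le\frac{d(u,v)}{1-2\delta}+\frac{\pi^2}{K\delta^2}. \tag{9}$$

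Take $\delta=(\pi^2/K)^{1/3}$. The first claim reads $KR\ge1-3\delta$, which is trivial if $\delta\ge1/3$. Otherwise, (9) with $d\le1$ gives $KR\ge(1-2\delta)/(1+\delta)\ge1-3\delta$.

Now let the messages be binary and $K$ large. Put $\Gamma=1/(KR)-1$; we may assume $\Gamma\ge0$. For $\delta=O(K^{-1/3})$, (9) implies

$$1-d(u,v)\le f(\delta)-\Gamma+O(K^{-2/3}),\qquad f(\delta)=2\delta+\frac{\pi^2}{K\delta^2}. \tag{10}$$

Let $\delta_1=(2\pi^2/(3K))^{1/3}$. Choose an integer $J$ of order $K^{1/3}$ such that, with $\omega=(1-\delta_1)/J$,

$$\delta_2:=\delta_1+\omega/2=(2\pi^2/K)^{1/3}+O(K^{-2/3}).$$

By (10), $d(-J\omega,J\omega)\ge1-O(K^{-1/3})$. By the triangle inequality, some step $[z,z+\omega]$ of the grid $\{j\omega:|j|\le J\}$ satisfies

$$d(z,z+\omega)\ge\frac{1-O(K^{-1/3})}{2J}=\delta_2-\delta_1-O(K^{-2/3}). \tag{11}$$

Zero is a grid point, so after reflecting the problem if necessary, $z\ge0$. Set $u=z-2+2\delta_2\le0$. Then (10) applies to $(u,z)$ with $\delta_2$, and to $(u,z+\omega)$ with $\delta_1$.

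A binary function cannot separate all three pairs among three points. This gives the perimeter inequality for cut metrics [3]:

$$d(z,z+\omega)\le\big(1-d(u,z)\big)+\big(1-d(u,z+\omega)\big).$$

Combining it with (10) and (11),

$$2\Gamma\le\Big(3\delta_1+\frac{\pi^2}{K\delta_1^2}\Big)+\Big(\delta_2+\frac{\pi^2}{K\delta_2^2}\Big)+O(K^{-2/3})=(A_3+A_1)K^{-1/3}+O(K^{-2/3}).$$

Finally, $KR=1/(1+\Gamma)\ge1-\Gamma$. □

Since $R_q$ is nonincreasing in $q$, Theorems 2.2 and 2.3 prove (1) and (2).

## 3. DES IN INHOMOGENEOUS AND AD HOC NETWORKS

We keep $\theta,n_k\in[-U,U]$ and $\mathrm En_k=0$. The noises are now only assumed to be pairwise uncorrelated, and their laws may differ.

In the next scheme all sensors follow the same randomized rule, and the receiver knows each sender's seed. The number $K$ counts the messages received. The set of senders must not depend on the noises or the seeds. Fix $p\in(0,1/4]$ and take $h=1$.

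- Independently, with probability $p$, sensor $k$ acts as a pilot. It draws $\tau_k$ uniformly from $[-2,2]$ and reports whether $x_k\ge\tau_k$. Otherwise it draws $\varphi_k$ uniformly from $[0,2)$ and sends $\chi_{\varphi_k}(x_k)$.
- Let $b$ be the largest $\tau_k$ with $x_k\ge\tau_k$, or $-2$ if there is none. Let $a$ be the smallest $\tau_k$ with $x_k<\tau_k$, or $2$ if there is none. Put $c=(a+b)/2$.
- Let $N$ be the number of non-pilots. If $N<K/2$, output $0$. Otherwise output
$$\hat\theta=c+\frac1N\sum_{\text{non-pilot}}\chi_{\varphi_k}(x_k)\chi_{\varphi_k}(c+1).$$

**Theorem 3.1** *For pairwise uncorrelated zero mean noises in $[-U,U]$, this 1-bit DES satisfies*

$$\mathrm E(\hat\theta-\theta)^2\le\frac{U^2}K\Big(\frac1{1-p}+O\Big(\frac1{p\sqrt K}+\frac1{p^2K}\Big)\Big).$$

*For $K\ge256$ and $p=K^{-1/4}$, this is $(1+O(K^{-1/4}))U^2/K$. Over the same noise class, every estimator has worst case MSE at least $U^2/(K+2)$, even without quantization.*

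**Proof.** Condition on the observations, and put $H(t)=K^{-1}\sum_k(x_k-t)_+$. For $t\ge-2$,

$$\mathrm P(b\le t)=\prod_k\Big(1-\frac p4(x_k-t)_+\Big)\le e^{-pKH(t)/4}.$$

So $H(b)$ is stochastically dominated by an exponential variable of mean $4/(pK)$. The same argument applies to $a$. Therefore

$$\xi=\frac1K\sum_k\big[(x_k-b)_++(a-x_k)_+\big]$$

has $L^2$ norm $O(1/(pK))$.

Let $z_k=x_k-c\in[-4,4]$. Since $b\le\max x_k$ and $a\ge\min x_k$, we have $b-a\le2$. Hence $\sum_k(|z_k|-1)_+\le K\xi$. For $|z|\le4$,

$$|\Lambda(z)-z|\le2(|z|-1)_+,\qquad z^2-\Lambda(z)^2\le10(|z|-1)_+.$$

Work on the event $N\ge K/2$, and let bars denote averages over the non-pilots. By Lemma 2.1(c),

$$\hat\theta-\theta=\bar n+\beta+e,\qquad\beta=\overline{\Lambda(z)-z},\qquad|\beta|\le4\xi .$$

Given the observations, the pilot set and the $\tau_k$, the term $e$ has mean zero and variance

$$\frac{1-\overline{\Lambda(z)^2}}N\le\frac{1-\overline{z^2}+20\xi}N\le\frac{1-\overline{n^2}+\bar n^2+20\xi}N .$$

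Given only the pilot set, uncorrelatedness yields $\mathrm E\bar n^2=\mathrm E\overline{n^2}/N\le1/N$. The noise variances therefore cancel:

$$\mathrm E(\bar n^2+e^2)\le(1+1/N+20\,\mathrm E\xi)/N .$$

Now average over the pilot set. Since $N$ is binomial,

$$\mathrm E[N^{-1};N\ge K/2]\le\Big(1+\frac2K\Big)\mathrm E\frac1{N+1}\le\frac{1+2/K}{(1-p)K}.$$

By Cauchy–Schwarz, the remaining terms $2\bar n\beta+\beta^2$ contribute $O(p^{-1}K^{-3/2}+p^{-2}K^{-2})$. The event $N<K/2$ contributes at most $e^{-K/8}$. This proves the upper bound.

For the lower bound we use a standard construction of pairwise independent signs. Let $K$ be odd and $\theta=1$. With probability $1/(K+1)$, set all $n_k=-1$. Otherwise draw the noise vector uniformly among sign vectors with sum $1$. Then $\sum_k n_k$ has mean $0$ and second moment $K$. By exchangeability, the noises have zero mean and are uncorrelated.

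For $\theta=-1$, reverse all signs. In both cases the observation vector is zero with probability $1/(K+1)$. On that vector, the average of the two squared errors is at least $1$. So the worst case MSE is at least $1/(K+1)$. For even $K$, use $K+1$ sensors and discard one. □

With $p$ fixed, the sensors need not know $K$, and the limiting constant is at most $1/(1-p)$. The ad hoc scheme of [10, Theorem 2.2] has constant $4$, although it is unbiased and ours need not be. The lower bound also shows that the $K^{-1/3}$ gain of Section 2 is unavailable when the noises are merely uncorrelated.

## 4. EXTENSION TO A VECTOR SOURCE

Let $\boldsymbol\theta\in\mathbb R^s$ with $\|\boldsymbol\theta\|\le1$, and suppose

$$x_k=\mathbf g_k^T\boldsymbol\theta+n_k,\qquad|n_k|\le U_k.$$

The $\mathbf g_k$ and $U_k$ are known. The noises are independent and have zero mean, with unknown and possibly different laws. Assume that $\mathbf J=\sum_k\mathbf g_k\mathbf g_k^T/U_k^2$ is invertible. Then $\mathbf J^{-1}$ is the covariance of the best linear unbiased estimator when the noise variances are largest. Define the maximal leverage $\varepsilon$ and three related quantities:

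$$\varepsilon=\max_k\frac{\mathbf g_k^T\mathbf J^{-1}\mathbf g_k}{U_k^2},\qquad B=K+\|\mathbf J\|+3,\qquad L=\lceil\log_2B\rceil,\qquad\rho=(\varepsilon L^2)^{1/3}.$$

**Theorem 4.1** *If $\rho\le1/16$, there is a DES with a shared seed, one bit per sensor and no feedback such that*

$$\mathrm E(\hat{\boldsymbol\theta}-\boldsymbol\theta)(\hat{\boldsymbol\theta}-\boldsymbol\theta)^T\preceq(1+O(\rho))\,\mathbf J^{-1}.$$

*Conversely, suppose $\lambda_{\min}(\mathbf J)\ge\varepsilon^{-1/3}$. Then for every $\mathbf v$, every estimator of $\mathbf v^T\boldsymbol\theta$ from the unquantized data has worst case MSE at least $(1-12\varepsilon^{1/3})\,\mathbf v^T\mathbf J^{-1}\mathbf v$.*

**Proof.** Rescale so that every $U_k=1$. We use the matrix Chernoff bound [15] in the following form. If independent positive semidefinite $s\times s$ matrices have norm at most $\varepsilon$ and their sum has mean $\mu\mathbf I$, then the spectrum of the sum lies in $[\mu/2,2\mu]$ except with probability at most $2se^{-\mu/(8\varepsilon)}$.

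Assign each sensor independently to one group, choosing each of the groups $1,\dots,L$ with probability $\rho/L$ and group $0$ otherwise. Let $\mathbf J_i$ be the part of $\mathbf J$ due to group $i$. Apply the bound to $\mathbf J^{-1/2}\mathbf J_i\mathbf J^{-1/2}$. Since $s\le K\le2^L$, we have $2sLe^{-L/(8\rho^2)}<1$. We may therefore fix a partition with

$$\frac\rho{2L}\mathbf J\preceq\mathbf J_i\preceq\frac{2\rho}L\mathbf J\quad(1\le i\le L),\qquad\mathbf J_0\succeq(1-2\rho)\mathbf J.$$

Put $r_0=B$ and $r_i=4\rho(1+r_{i-1})$. Then $r_L\le(4\rho)^LB+16\rho/3\le10\rho$. Group $i\ge1$ uses $h=1+r_{i-1}$, and group $0$ uses $h=1+20\rho$. Every sensor sends $\chi_{\varphi_k}(x_k)$, with independent phases uniform on $[0,2h)$. Define

$$F_i(\mathbf t)=\mathbf t+h\,\mathbf J_i^{-1}\sum_{k\in\text{group }i}\mathbf g_k\,\chi_{\varphi_k}(x_k)\chi_{\varphi_k}(\mathbf g_k^T\mathbf t+h),\qquad\|\mathbf z\|_*=\max_k|\mathbf g_k^T\mathbf z|.$$

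Suppose $\|\mathbf t-\boldsymbol\theta\|_*\le h-1$. By Lemma 2.1(c), $F_i(\mathbf t)$ has mean $\boldsymbol\theta$ and covariance at most $h^2\mathbf J_i^{-1}$. For $i\ge1$ and every $j$,

$$\sum_{k\in\text{group }i}(\mathbf g_j^T\mathbf J_i^{-1}\mathbf g_k)^2=\mathbf g_j^T\mathbf J_i^{-1}\mathbf g_j\le2\rho^2/L.$$

Hoeffding's inequality then gives $\|F_i(\mathbf t)-\boldsymbol\theta\|_*\le4\rho h=r_i$, except with probability at most $2Ke^{-4L}$.

The FC decodes from coarse to fine, setting $\mathbf t_0=\mathbf 0$ and $\mathbf t_i=F_i(\mathbf t_{i-1})$. We have $\|\boldsymbol\theta\|_*\le r_0$, and the groups are independent. Hence $\|\mathbf t_L-\boldsymbol\theta\|_*\le10\rho$, except with probability at most $2KLe^{-4L}=O(B^{-3})$. Let $\mathbf t$ be the point of least norm in the unit ball with $\|\mathbf t-\mathbf t_L\|_*\le10\rho$, or $\mathbf 0$ if there is none. The output is $\hat{\boldsymbol\theta}=F_0(\mathbf t)$.

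On the good event, $\|\mathbf t-\boldsymbol\theta\|_*\le20\rho$. The conditional error matrix is then at most $(1+20\rho)^2(1-2\rho)^{-1}\mathbf J^{-1}$. In all cases,

$$\|\mathbf J^{1/2}(\hat{\boldsymbol\theta}-\boldsymbol\theta)\|\le2\|\mathbf J\|^{1/2}+(1+20\rho)\sqrt{K/(1-2\rho)}=O(\sqrt B).$$

So the bad event adds at most $O(B^{-2})\mathbf J^{-1}$. This is $O(\rho)\mathbf J^{-1}$, because $\varepsilon\ge1/K$.

For the converse, assume $\mathbf v\ne\mathbf 0$ and $\delta=\varepsilon^{1/3}<1/12$, since otherwise the claim is trivial. Put $\mathbf w=\mathbf J^{-1}\mathbf v/(\mathbf v^T\mathbf J^{-1}\mathbf v)^{1/2}$, so that $\mathbf w^T\mathbf J\mathbf w=1$. Let $\boldsymbol\theta=\tau\mathbf w$ with $|\tau|\le\varepsilon^{-1/6}$. Then $\|\boldsymbol\theta\|\le1$ and $|\mathbf g_k^T\boldsymbol\theta|\le\delta$.

Observations $x_k=\pm(1-\delta)$ with means $\mathbf g_k^T\boldsymbol\theta$ are therefore admissible. Their total Fisher information for $\tau$ is at most $1/(1-2\delta)$. By the van Trees inequality, the worst case MSE for $\tau$ is at least $\big((1-2\delta)^{-1}+\pi^2\delta\big)^{-1}\ge1-12\delta$. Finally, $\mathbf v^T\boldsymbol\theta=\tau(\mathbf v^T\mathbf J^{-1}\mathbf v)^{1/2}$. □

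For example, let a scalar $\theta\in[-V,V]$ be observed in independent zero mean noises bounded by $U\le V$. One bit per sensor still gives MSE at most $(1+o(1))U^2/K$, provided $\log(V/U)=o(\sqrt K)$.

Theorems 3.1 and 4.3 of [10] lose factors of $25/8$ and $2$, with message lengths that grow with the local signal to noise ratio. Those theorems are stated in terms of noise variances, whereas Theorem 4.1 needs amplitude bounds, independence and small leverage. It therefore complements them and does not contain them.
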